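\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\Zp}{\mathbb{Z}^{+}}
\renewcommand{\Pr}{\mathbb{P}}

\title{A short proof of the linear lower bound in differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the noise that a curator must add in order to answer $k$ arbitrary low-sensitivity questions about a database drawn from a universe of size $d$. De \cite{De12} proved that $\eps$-differential privacy can force noise $\Omega(\min\{k/\eps,d/\eps\})$ for small $\eps$, and $\Omega(\min\{k/\eps,d/(\eps 2^{5\eps})\})$ for $\eps>1$. We prove both bounds by one elementary argument. We number the members of a maximal separated set of databases in binary, and the $j$th question asks for the distance to the members whose $j$th bit is zero. No random construction, concentration inequality or combinatorial design is needed. For large $\eps$, the argument also improves $\eps 2^{5\eps}$ to $4^{\eps}$.
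\end{abstract}

\section{Introduction}

A curator who wants to protect the individuals in a database has to distort the answers it publishes, and one would like to know by how much. For counting (that is, linear) queries, Hardt and Talwar \cite{HT10} bounded the distortion from below by a volume argument. The main theorem of De \cite[Theorem~2.2]{De12} shows that arbitrary low-sensitivity queries can be much harder: the noise may have to be linear in the number of questions, even when the universe is no larger than that number. This separates low-sensitivity queries from counting queries, and pure from approximate differential privacy. Our purpose is to give a simpler proof of this theorem.

We first fix the model, which is that of \cite{De12}. Let $\Zp=\{0,1,2,\dots\}$, and let $d,k,n$ be positive integers. A \emph{database} is a histogram $x\in(\Zp)^d$, and its \emph{size} is $\|x\|_1$. A \emph{query} of arity $k$ is a map $F:(\Zp)^d\to\mathbb{R}^k$ each of whose coordinates is $1$-Lipschitz for the $\ell_1$ distance. A \emph{mechanism} $M$ for $F$ returns a random vector $M(x)\in\mathbb{R}^k$ on the database $x$.

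\begin{definition}[\cite{DMNS06}, in base $2$ as in \cite{De12}]
$M$ is $\eps$-differentially private if $\Pr[M(x)\in S]\le 2^{\eps}\,\Pr[M(y)\in S]$ for all measurable $S\subseteq\mathbb{R}^k$ and all databases $x,y$ with $\|x-y\|_1\le1$.
\end{definition}

\begin{definition}
$M$ adds noise at most $\eta$ if $\Pr[\,\|M(x)-F(x)\|_\infty\le\eta\,]\ge0.99$ for every database $x$ of size at most $n$. Otherwise it adds noise more than $\eta$.
\end{definition}

The volume argument calls for many small databases whose true answers are far apart. De obtains the databases from a scaled binary code when $\eps\le1/40$, and from the designs of Erd\H{o}s, Frankl and F\"uredi \cite{EFF85} when $\eps>1$. Adapting McGregor \emph{et al.}~\cite{MMPRTV10}, he then places a bump function around each database and takes $k$ random signed sums of the bumps. A Chernoff bound and a union bound show that the answers are separated. The textbook account in \cite[Section~8.2]{DR14} follows the same route for small $\eps$, and we know of no other proof. We keep the volume argument and replace the rest as follows.

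\begin{enumerate}
\item \emph{One count gives the databases for every $\eps$.} We take a maximal separated set among all databases of size at most $m$. Listing the integers as $0,-1,1,-2,2,\dots$ shows that a ball of radius $m/4$ has no more points than there are databases of size at most $m/2$. The size of the set is therefore bounded below by a ratio of two products, in which the denominator cancels. Nothing has to be scaled or rounded, so large and small $\eps$ need no separate constructions.

\item \emph{The query is written down directly.} In the $\ell_\infty$ norm, two answers are far apart as soon as they are far apart in one coordinate. So it is enough to give the databases distinct $k$-bit labels and to let each coordinate report one bit. The distance to a set does this, and it is automatically $1$-Lipschitz.
\end{enumerate}

The individual tools are classical. The covering bound for a maximal separated set is Gilbert's \cite{Gil52}. Codes consisting of histograms are studied in \cite{KT18}, and sharp asymptotics of the Gilbert--Varshamov bound for them are found in \cite{GDKK24}. Distances to subsets are the coordinates of Fr\'echet-type embeddings, as in \cite{Bou85}. What we add is the observation that these tools, with the crude count above, prove the whole theorem. The complete argument consists of Lemma~\ref{lem:volume}, Claim~\ref{clm:count} and the proof of Theorem~\ref{thm:main}, and it relies on no outside result.

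\section{Lower bound by packing}

We begin with the volume, or packing, argument of Hardt and Talwar \cite{HT10}; see also \cite[Theorem~2.1]{De12} and \cite[Theorem~5.13]{Vad17}. We prove it in a form centered at the empty database.

\begin{lemma}\label{lem:volume}
Let $\eps>0$, $1\le m\le n$ and $N\ge2^{\eps m}$. Let $x_0=0,x_1,\dots,x_{N-1}$ be databases of size at most $m$, and suppose that $\|F(x_h)-F(x_i)\|_\infty>2\eta$ whenever $h\ne i$. Then every $\eps$-differentially private mechanism for $F$ adds noise more than $\eta$.
\end{lemma}

\begin{proof}
Suppose that such a mechanism $M$ adds noise at most $\eta$. The closed balls $S_i$ of radius $\eta$ around the points $F(x_i)$ are disjoint, and $\Pr[M(x_i)\in S_i]\ge0.99$. Each $x_i$ is reached from $0$ by at most $m$ insertions, so privacy gives
\[
\Pr[M(0)\in S_i]\ \ge\ 0.99\cdot2^{-\eps m}\ \ge\ 0.99/N .
\]
Since $2^{\eps m}>1$, we have $N\ge2$. Summing over $i\ne0$ gives the contradiction
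\[
0.01\ \ge\ \Pr[M(0)\notin S_0]\ \ge\ 0.99\cdot\frac{N-1}{N}\ \ge\ \frac{0.99}{2}.\qedhere
\]
\end{proof}

\subsection{Linear lower bound for every privacy parameter}

Our main statement is the following.

\begin{theorem}\label{thm:main}
Let $k,d,n$ be positive integers, let $\eps>0$, and let $m$ be an integer with
\[
1\ \le\ m\ \le\ \min\Big\{n,\ \frac{k}{\eps},\ \frac{d}{4^{\eps}-1}\Big\}.
\]
There is a query $F:(\Zp)^d\to\mathbb{R}^k$ for which every $\eps$-differentially private mechanism adds noise more than $m/8$.
\end{theorem}

We make two comments ahead of the proof. The first is that De's theorem follows by substituting for $m$.

\begin{corollary}[{\cite[Theorem~2.2]{De12}}]\label{cor:de}
Put $B=\min\{k/\eps,\,d/\eps\}$ if $0<\eps\le1/40$, and $B=\min\{k/\eps,\,d/(\eps2^{5\eps})\}$ if $\eps>1$. If $n\ge B\ge1$, there is a query $F:(\Zp)^d\to\mathbb{R}^k$ for which every $\eps$-differentially private mechanism adds noise more than $B/32$.
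\end{corollary}

\begin{proof}
By convexity, $4^\eps-1\le2\eps$ on $[0,1/2]$. So for $\eps\le1/40$, where $B\ge40$, take $m=\lfloor B/2\rfloor\ge B/4$. For $\eps>1$ we have $4^\eps-1\le\eps2^{5\eps}$, so take $m=\lfloor B\rfloor\ge B/2$.
\end{proof}

The second comment concerns the condition $B\ge1$, which is automatic for small $\eps$. For $\eps>1$ it is left implicit in \cite{De12}, whose proof uses distinct integral databases of size at most $B$. Some such condition is necessary. For $d=1$ and $\eps=8$, draw an integer $Z$ with $\Pr[Z=z]$ proportional to $2^{-8|z|}$, as in \cite{GRS09}, and return $F(\max\{x+Z,0\})$. Whatever $F$ is, this mechanism is $8$-differentially private and is exactly right with probability at least $255/257>0.99$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lceil2^{\eps m}\rceil$. The hypothesis gives $1+d/m\ge4^\eps$, and hence $(1+d/m)^{m/2}\ge2^{\eps m}$. By Claim~\ref{clm:count}, there are databases $x_0=0,x_1,\dots,x_{N-1}$ of size at most $m$ whose pairwise $\ell_1$ distances exceed $m/4$.

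Since $\eps m\le k$, we have $N\le2^k$, so each index $i\in\{0,\dots,N-1\}$ can be written with $k$ bits. For $j=1,\dots,k$, define
\[
F(x)_j\ =\ \min\big\{\,\|x-x_i\|_1\ :\ 0\le i<N,\ \text{the $j$th bit of $i$ is }0\,\big\}.
\]
This is the distance from $x$ to a set that contains $x_0$. It is therefore finite and $1$-Lipschitz, and $F$ is a query.

Two distinct indices differ in some bit, say with the $j$th bit of $h$ equal to $0$ and that of $i$ equal to $1$. Then $F(x_h)_j=0$ and $F(x_i)_j>m/4$. Thus $\|F(x_h)-F(x_i)\|_\infty>m/4$, and Lemma~\ref{lem:volume} applies with $\eta=m/8$.
\end{proof}

\subsubsection*{Consequences of the proof}

The two separations in \cite{De12} follow as they do there. Fix $\eps\le1/40$, and take $k=d$ and $n=\lceil k/\eps\rceil$. Our query then needs noise $\Omega(n)$. With the same parameters, any counting query can be answered with noise $\tilde O(n^{2/3})$ \cite{BLR08}. If an additive slack $\delta$ is allowed in the definition of privacy, any query can be answered with noise $\tilde O(\sqrt{n\log(1/\delta)})$ \cite{DKMMN06}.

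De also remarks that his query separates the answers in the Euclidean norm. We recover this by changing only the labels. Assume in addition that $m\le k/(6\eps)$. The Gilbert bound \cite{Gil52} provides at least $2^{(1-H(1/4))k}\ge2^{k/6}$ strings in $\{0,1\}^k$, including $0^k$, with pairwise Hamming distances more than $k/4$; here $H$ is the binary entropy. Use these strings in place of the binary expansions, giving $0^k$ to $x_0$. Any two of the answers $F(x_i)$ now differ by more than $m/4$ in more than $k/4$ coordinates. The proof of Lemma~\ref{lem:volume} is valid in any norm, so the noise measured in $\ell_2$ is more than $m\sqrt{k}/16$.

\appendix
\section{Construction of well-separated databases}

Here we supply the databases used in the proof of Theorem~\ref{thm:main}.

\begin{claim}\label{clm:count}
For all positive integers $d$ and $m$, there is a set $C\subseteq(\Zp)^d$ of databases of size at most $m$ such that $0\in C$, distinct members of $C$ are at $\ell_1$ distance more than $m/4$, and $|C|\ge(1+d/m)^{m/2}$.
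\end{claim}

\begin{proof}
For real $t\ge0$, the number of databases of size at most $t$ is
\[
V(t)\ =\ \binom{d+\lfloor t\rfloor}{d}\ =\ \prod_{1\le i\le t}\Big(1+\frac di\Big).
\]
Start from $C=\{0\}$, and keep adding databases of size at most $m$ that are at distance more than $m/4$ from all current members. When no more can be added, the closed balls of radius $m/4$ around the members of $C$ cover all $V(m)$ databases.

Each of these balls contains at most $V(m/2)$ integer points. To see this, subtract the center, and rename the values $0,-1,1,-2,2,\dots$ as $0,1,2,3,4,\dots$ in every coordinate. The renaming is injective and at most doubles absolute values, so distinct points of the ball become distinct databases of size at most $m/2$. Hence
\[
|C|\ \ge\ \frac{V(m)}{V(m/2)}\ =\ \prod_{m/2<i\le m}\Big(1+\frac di\Big)\ \ge\ \Big(1+\frac dm\Big)^{m/2}.\qedhere
\]
\end{proof}

\end{document}
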